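# Signed Step-Size Schedules Make Negative Momentum Locally Optimal for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth strongly-convex strongly-concave games with condition number $\kappa$, simultaneous gradient descent-ascent with momentum and a constant step size has local rate $1-\Theta(\kappa^{-1.5})$ at best. The best first-order rate is $1-\Theta(\kappa^{-1})$. We determine how much of this gap can be closed by scheduling the step size alone. The momentum $\beta\in(-1,1)$ stays constant, and both players use the same step size, which may be negative. We prove that the best local asymptotic rate over all schedules is

$$1-\Theta\left(\frac{1-\beta^2}{1+(1+\beta)^2\kappa^2}\right).$$

In particular, for $\beta=-1+1/\kappa$ a periodic schedule attains the optimal order $1-\Theta(\kappa^{-1})$. The schedule is a sawtooth with a small correction that cancels an unstable mode of the iteration. The guarantees assume exact arithmetic, and for nonquadratic games they require a continuously differentiable field and a start close to the solution.

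## 1 Introduction

Negative momentum was proposed by Gidel et al. (2019) to damp the rotation of gradient dynamics in problems $\min_{\mathbf x}\max_{\mathbf y}f(\mathbf x,\mathbf y)$. Zhang and Wang (2021) analyzed it for smooth strongly-convex strongly-concave $f$. With simultaneous updates and the best constant parameters, its local complexity is $\Theta(\kappa^{1.5})$. This improves on the $\Theta(\kappa^2)$ of gradient descent-ascent (GDA), but misses the optimal $\Theta(\kappa)$.

Two recent results reach $O(\kappa)$ by treating the players differently. Shugart, Wang and Altschuler (2026) let them alternate, and Shugart and Altschuler (2025a) give them different step sizes. Neither device is available for a general monotone operator. This suggests a question about the original method:

> *With simultaneous updates and one fixed momentum, can a step-size schedule beat $\kappa^{1.5}$?*

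We show that it can, if step sizes may be negative. For $\beta=-1+1/\kappa$ and large $\kappa$, a schedule of period $O(\kappa\log\kappa)$ has local asymptotic complexity $O(\kappa)$. On quadratic games, a similar schedule reaches relative error $\delta$ at a prescribed last iterate in $O(\kappa\log(\kappa/\delta))$ steps from any start. The next question is:

> *What is the best local rate for each value of the momentum?*

We answer this up to absolute constants (Theorem 2). Without momentum, no schedule improves on $\kappa^2$. At $\beta=-1+\kappa^{-1/2}$, the usual tuning for constant steps, no schedule improves on $\kappa^{1.5}$. The optimal order is available exactly when $1+\beta=\Theta(1/\kappa)$.

These results concern what the iteration can achieve in exact arithmetic. Our schedules pass through very large intermediate iterates, and we do not propose them for practical use.

| Method | Step sizes | Complexity | Reference |
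|---|---|---|---|
| Simultaneous negative momentum | constant | $\Theta(\kappa^{1.5})$, local | Zhang and Wang (2021) |
| Alternating negative momentum | constant | $O(\kappa)$, global | Shugart et al. (2026) |
| GDA | signed, player-specific | $O(\kappa)$, global | Shugart and Altschuler (2025a) |
| Simultaneous negative momentum | signed, shared | $\Theta(\kappa)$, local | **This paper** |

**Organization.** Section 2 defines the local rate of a schedule. Section 3 constructs the schedules, and Section 4 derives the main theorems. Sections 5 and 6 cover related work and limitations. The remaining proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\Re$ and $\Im$ for real and imaginary parts, $\rho(\cdot)$ for the spectral radius, and $s_+=\max\{s,0\}$. A function is *analytic* on a compact set if it is analytic near that set. It is *symmetric* if $\varphi(\bar u)=\overline{\varphi(u)}$.

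### 2.1 Variational Inequality Formulation

We seek the zero $\mathbf z^*$ of a field $F:\mathbb R^d\to\mathbb R^d$. For a minimax problem, $F=(\nabla_{\mathbf x}f,-\nabla_{\mathbf y}f)$.

**Assumption 1.** $F$ is $\mu$-strongly monotone and $L$-Lipschitz, with $\kappa=L/\mu\ge2$.

We rescale so that $L=1$. If $F$ is differentiable at $\mathbf z^*$, the numerical range of its Jacobian there, and hence the spectrum, lies in

$$\hat K=\{\lambda\in\mathbb C:\ |\lambda|\le1,\ \Re\lambda\ge\mu\}.$$

Every $\lambda\in\hat K$ occurs as an eigenvalue, for the game $f(x,y)=\frac12(\Re\lambda)(x^2-y^2)+(\Im\lambda)xy$.

### 2.2 Local Rate of a Schedule

For a constant $\beta$ and real step sizes $\eta=(\eta_t)$, the method is

$$\mathbf z_{t+1}=(1+\beta)\mathbf z_t-\beta\mathbf z_{t-1}-\eta_tF(\mathbf z_t).\tag{1}$$

**Definition 1.** The local rate of $(\beta,\eta)$ is

$$\hat\rho(\beta,\eta)=\sup_{\lambda\in\hat K}\limsup_{t\to\infty}\|\mathbf J_{t-1}(\lambda)\cdots\mathbf J_0(\lambda)\|^{1/t},\qquad \mathbf J_t(\lambda)=\begin{pmatrix}1+\beta-\eta_t\lambda&-\beta\\1&0\end{pmatrix}.$$

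For constant step sizes, this is the quantity that Zhang and Wang minimize.

**Remark 1.** Suppose that $\eta$ has period $T$, that $\hat\rho<1$, and that $F$ is continuously differentiable. By triangularizing the Jacobian of $F$, one sees that the $T$-step map has spectral radius at most $\hat\rho^{\,T}$ at $(\mathbf z^*,\mathbf z^*)$. Ostrowski's theorem (Ortega and Rheinboldt, 1970, §10.1) then gives $\limsup_t\|\mathbf z_t-\mathbf z^*\|^{1/t}\le\hat\rho$ for all starts close enough to $\mathbf z^*$.

## 3 Sawtooth Schedules

Near $\beta=-1$, iteration (1) has two modes. The *principal* mode follows the flow $\dot{\mathbf z}=-F(\mathbf z)$. The *parasitic* mode changes sign at every step and follows the reversed flow. Step sizes of order one therefore contract the first mode at the desired speed, but make the second explode when $\lambda$ is near $1$.

Our plan is to vary the step size slowly, so that the modes do not mix, and to include one jump per period, which does mix them. A small alternating correction then mixes them a second time. We tune it so that the growing terms cancel.

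### 3.1 The Schedule

Let $\beta=-b$ with $0<b<1$, and put $\epsilon=(1-b)/\sqrt b$. For an integer $N$, let $H=3N$ and $T=65N$. Label the $T$ steps of a period by $t=-62N,\dots,H-1$, and set

$$\eta_t=\sqrt b\,h\left(\sigma(t)+(-1)^{t+1}g_t\right),\qquad \sigma(t)=1+\frac{t}{30N}.\tag{2}$$

Here $h>0$ is a scale, and the correction $g_t$ is zero for $t<0$. The profile $\sigma$ rises linearly from $-16/15$ to about $11/10$. For $N\ge13$, summing over the period gives

$$\sum_{t<0}\sigma(t)\le-2N,\qquad \sum_t\sigma(t)\ge N.\tag{3}$$

Put $u=h\lambda$, $c(t)=\epsilon-u\sigma(t)$ and $\mathbf S=\operatorname{diag}(1,\sqrt b)$. Then $\mathbf S\mathbf J_t\mathbf S^{-1}=\sqrt b\,\mathbf G_t$, where

$$\mathbf G_t=\begin{pmatrix}c(t)-(-1)^{t+1}ug_t&1\\1&0\end{pmatrix}.$$

We must control $\mathbf M_g(u)=\mathbf G_{H-1}\cdots\mathbf G_{-62N}$, whose determinant is $\pm1$.

**Conventions.** We fix a small absolute constant $a>0$, then small constants $\epsilon_0,h_0\le a/80$, then a large constant $N_0$. The constants in $O(a)$ and $O(a^2)$ do not depend on $a$. All other constants depend at most on $a$. Throughout this section and Appendix A,

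$$\epsilon\le\epsilon_0,\qquad N\ge N_0,\qquad \epsilon N\ge\log N,\qquad Q:=e^{4\epsilon N}\ge N^4.\tag{4}$$

### 3.2 Separating the Modes

Let $\ell(c)=2\operatorname{arcsinh}(c/2)$ and $w(c)=e^{\ell(c)/2}$. Then $w-1/w=c$, $w(-c)=1/w(c)$ and $w(\epsilon)=b^{-1/2}$. The function $\ell$ is imaginary on $i[-1,1]$, and $\ell'(c)=1+O(|c|^2)$. Integrating $\ell'$ horizontally gives, for small $c$, $\epsilon$ and $v$,

$$\Re\ell(c)=(1+O(|c|^2))\,\Re c,\tag{5}$$

$$\Re\ell(\epsilon-v)-\ell(\epsilon)=-(1+O(\epsilon^2+|v|^2))\,\Re v+O(\epsilon|v|^2).\tag{6}$$

The last term in (6) uses $\Re\ell'(s+iy)-\ell'(s)=O(y^2)$ for real $s,y$.

**Lemma 1.** There are functions $p(t,u)$ and $q(t,u)$, analytic on $|t|\le65N$, $|u|\le4a$ and real for real arguments, such that

$$p=w(c(t))+O(|u|/N),\qquad q=w(-c(t))+O(|u|/N),$$

and, for $|t|\le64N$,

$$p(t+1)=c(t)+\frac1{p(t)}+O(2^{-N}),\qquad q(t+1)=-c(t)+\frac1{q(t)}+O(2^{-N}).$$

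Write $p_t,q_t$ for the values at integer times, and define

$$\mathbf V_t=\begin{pmatrix}p_t&-q_t\\1&1\end{pmatrix},\qquad \mathbf E=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad \gamma_t=\frac{(-1)^{t+1}ug_t}{p_{t+1}+q_{t+1}}.$$

The matrices $\mathbf V_t^{\pm1}$ are bounded. Direct multiplication and Lemma 1 give

$$\mathbf V_{t+1}^{-1}\mathbf G_t\mathbf V_t=\mathbf B_t+O(2^{-N}),\qquad \mathbf B_t:=(\mathbf I-\gamma_t\mathbf E)\operatorname{diag}(p_t,-q_t).\tag{7}$$

The product of the $\mathbf B_t$ over $t<0$ is a diagonal matrix $\boldsymbol\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$. For $0\le t\le H$, let

$$\zeta_t=\frac{p_t}{q_t},\qquad \Phi_t(u)=\frac{\zeta_0\cdots\zeta_t}{p_{t+1}+q_{t+1}}.$$

The function $\Phi_t$ measures the effect of $g_t$, and it behaves roughly like $e^{-tu}$. We write $x=\Re u-1/N$ and work on

$$\mathcal R=\{u:\ 0\le x\le a/4,\ |\Im u|\le a\},\qquad \mathcal D=\{u:\ |u|\le h_0,\ \Re u\ge2/N\}\subset\mathcal R.$$

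**Lemma 2.** On $\mathcal R$ we have $|\Phi_0|=\Theta(1)$ and $|\Lambda_2/\Lambda_1|=O(Q^{-15}|\Phi_N|)$. Moreover, for $0\le t\le s\le H$,

$$C^{-1}e^{-\frac65x(s-t)}\le|\Phi_s/\Phi_t|\le CQ\,e^{-\frac45x(s-t)}.\tag{8}$$

### 3.3 Cancelling the Parasitic Mode

Let $m=12N/a$, and define

$$\omega_t=e^{-(N-t)_+^2/m},\qquad \Psi(u)=\max_{0\le s<H}\omega_s^2|\Phi_s(u)|.$$

The next lemma expands an analytic function in the $\Phi_t$. Its hypothesis involves $\omega^2$ and its conclusion involves $\omega$. This is the right loss for absorbing terms that are quadratic in $g$.

**Lemma 3.** There is a real-linear map $\mathcal L$ from symmetric analytic functions on $\mathcal R$ to $\mathbb R^H$, continuous in the supremum norm, with the following property. If $|\varphi|\le\Psi$ on $\mathcal R$, then $g=\mathcal L\varphi$ satisfies $|g_t|=O(Q\omega_t)$ and

$$\Big|\varphi(u)-\sum_{t=0}^{H-1}g_t\Phi_t(u)\Big|=O\big(NQ^2|\Phi_H(u)|\big)\qquad(u\in\mathcal D).$$

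Let $P(u)=\prod_{t=-62N}^{H-1}|w(c(t))|$ be the growth of the principal mode over one period. A suitable correction removes all faster growth.

**Proposition 1.** Under (4), there are $g,g'\in\mathbb R^H$ with entries at most $Q^{-4}$ in absolute value such that, for all $u\in\mathcal D$,

$$|\operatorname{tr}\mathbf M_g(u)|\le CP(u)+1,\qquad \big\|\mathbf M_{g'}(u)(1,\sqrt b)^\top\big\|\le CP(u)+1.$$

## 4 Local Optimality of Negative Momentum

Define

$$r=r(\beta,\kappa)=\frac{1-\beta^2}{1+(1+\beta)^2\kappa^2}.$$

We always have $r\le1/\kappa$, and $r=\Theta(1/\kappa)$ exactly when $1+\beta=\Theta(1/\kappa)$.

**Theorem 1 (Sawtooth schedules).** There are absolute constants $c_0,C>0$ such that the following holds. Let $\kappa\ge2$, let $0<1+\beta\le c_0$, and let $T\ge Cr^{-1}\log(1/r)$ be a multiple of $65$.

1. Some $T$-periodic schedule of the form (2), with $|\eta_t|\le1$, has $\hat\rho(\beta,\eta)\le e^{-c_0r}$.
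2. Some list of $T$ step sizes of the form (2), with $|\eta_t|\le1$, gives
$$\|\mathbf z_T-\mathbf z^*\|\le e^{-c_0rT}\|\mathbf z_0-\mathbf z^*\|$$
for every affine $F$ satisfying Assumption 1 and every start $\mathbf z_{-1}=\mathbf z_0$.

Both schedules depend only on $\beta$, $\kappa$ and $T$.

*Proof.* By (3) and (6), there is an absolute $C_1$ such that, on $\mathcal D$,

$$\log\big(b^{T/2}P(u)\big)=\frac12\sum_t\big(\Re\ell(\epsilon-u\sigma(t))-\ell(\epsilon)\big)\le-\frac N4\Re u+C_1N\epsilon|u|^2.$$

Choose

$$h=\min\Big\{h_0,\frac{\mu}{8C_1\epsilon}\Big\},\qquad r'=\min\Big\{\frac{h\mu}8,\epsilon\Big\}.$$

Since $\min\{\epsilon,\mu^2/\epsilon\}\le\mu$, we have $r'=\Theta(\min\{\epsilon,\mu^2/\epsilon\})=\Theta(r)$. For small $c_0$ and large $C$, the hypotheses therefore imply (4) and $h\mu\ge2/N$. Thus $h\hat K\subset\mathcal D$. For $\lambda\in\hat K$ we obtain

$$b^{T/2}P(h\lambda)\le e^{-Nh\mu/8}\le e^{-Nr'},\qquad b^{T/2}\le e^{-N\epsilon}\le e^{-Nr'}.$$

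The product of the $\mathbf J_t$ over one period is $b^{T/2}\mathbf S^{-1}\mathbf M_g\mathbf S$. Since $|\det\mathbf M_g|=1$, we have $\rho(\mathbf M_g)\le|\operatorname{tr}\mathbf M_g|+1$. With $g$ from Proposition 1, the product over one period has spectral radius $O(e^{-Nr'})$, uniformly on $\hat K$. For large $C$ this is at most $e^{-Nr'/2}$, which proves part 1.

For part 2, use $g'$ and let $\mathbf A$ be the Jacobian of $F$. Then $\mathbf z_T-\mathbf z^*=\pi(\mathbf A)(\mathbf z_0-\mathbf z^*)$, where $\pi(\lambda)$ is the first entry of $b^{T/2}\mathbf M_{g'}(h\lambda)(1,\sqrt b)^\top$. By Proposition 1, $|\pi|=O(e^{-Nr'})$ on $\hat K$. The theorem of Crouzeix and Palencia (2017) bounds $\|\pi(\mathbf A)\|$ by $1+\sqrt2$ times the maximum of $|\pi|$ on the numerical range of $\mathbf A$. This range lies in $\hat K$, and the constant is absorbed as before. ∎

Two elementary lemmas complete the picture.

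**Lemma 4.** For $\beta\in(-1,1)$, every real schedule satisfies $\hat\rho(\beta,\eta)\ge1-7r$.

**Lemma 5.** For $\beta\in(-1,1)$, some constant step size satisfies $\hat\rho(\beta,\eta)\le1-(1-\beta^2)/(160\kappa^2)$.

**Theorem 2 (Best local rate for each momentum).** Uniformly in $\kappa\ge2$ and $\beta\in(-1,1)$,

$$\inf_{\eta\in\mathbb R^{\mathbb N}}\hat\rho(\beta,\eta)=1-\Theta\left(\frac{1-\beta^2}{1+(1+\beta)^2\kappa^2}\right),$$

and this order is attained by a periodic schedule. In particular, for $\beta=-1+1/\kappa$ and continuously differentiable $F$ satisfying Assumption 1, iteration (1) with this schedule converges locally with rate at most $1-\Omega(1/\kappa)$.

*Proof.* Lemma 4 gives the lower bound on $\hat\rho$. If $1+\beta\le c_0$, the upper bound is Theorem 1. Otherwise $r\le(1-\beta^2)/(c_0\kappa)^2$, and Lemma 5 applies. The last claim follows from Remark 1. ∎

No first-order method has a worst-case rate better than $1-O(1/\kappa)$, even on affine fields (Azizian et al., 2020). So the last claim is optimal up to a constant. For $|\beta|\ge1$, the determinant of $\mathbf J_t$ shows that $\hat\rho\ge1$ for every schedule.

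## 5 Related Works

The starting point of this paper is the $\Theta(\kappa^{1.5})$ theorem of Zhang and Wang (2021). Zhang et al. (2021) obtained the same order globally, using integral quadratic constraints and numerical optimization. Shugart, Wang and Altschuler (2026) proved a global $O(\kappa)$ bound for alternating negative momentum, and inferred from the $\kappa^{1.5}$ bound that alternation is needed for optimality. That inference concerns constant parameters. Theorem 2 shows that, for local rates, a schedule can replace alternation.

Acceleration by step sizes alone goes back to Young (1953) and was revived by Altschuler and Parrilo (2025). Goujaud et al. (2022) study heavy ball with fixed momentum and cyclic step sizes on real spectra. Negative step sizes for games are due to Shugart and Altschuler (2025a), whose real schedules rely on giving the players different steps. Wu et al. (2026) schedule extragradient on biaffine problems. Shugart and Altschuler (2025b) compute the leading constant in the first-order lower bound for $\hat K$ by conformal mapping.

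Keeping the momentum fixed is essential to our question. If $\beta$ may alternate between $0$ and $-1$, then (1) already contains the extragradient method of Korpelevich (1976).

Several of our tools are classical. At $\beta=-1$, iteration (1) is the explicit midpoint rule, whose principal and parasitic modes were analyzed by Gragg (1965) and Hairer (1999). Lemma 1 and the first step of Lemma 3 use the iteration with Cauchy estimates from the exponential averaging theory of Neishtadt (1984). The telescoping kernel in Lemma 3 imitates the Christoffel–Darboux formula. Lemma 5 uses the convergence ellipses of Niethammer and Varga (1983).

## 6 Discussion

The local exponent $1.5$ comes from holding the step size constant. Once signed schedules are allowed, the only remaining obstructions are the two in the proof of Lemma 4. The momentum forgets its past no faster than $\sqrt{|\beta|}$ per step, and it amplifies rotation unless $1+\beta$ is small.

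The construction has clear limits. Its constants are small, and the correction is obtained from a fixed-point theorem, with no algorithm for computing it. It relies on cancellation between terms that can be exponentially large in $T$. The neighborhood in Remark 1 and the tolerance to rounding may therefore be exponentially small. We have run no experiments, and we make no claim about global convergence on nonlinear games or about schedules restricted to nonnegative steps.

## References

- J. Altschuler and P. Parrilo (2025). Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS.*
- M. Crouzeix and C. Palencia (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*
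- G. Gidel et al. (2019). Negative momentum for improved game dynamics. *AISTATS.*
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa (2022). Super-acceleration with cyclical step-sizes. *AISTATS.*
- W. Gragg (1965). On extrapolation algorithms for ordinary initial value problems. *SIAM J. Numer. Anal.*
- E. Hairer (1999). Backward error analysis for multistep methods. *Numer. Math.*
- G. Korpelevich (1976). The extragradient method for finding saddle points and other problems. *Matecon.*
- A. Neishtadt (1984). The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*
- W. Niethammer and R. Varga (1983). The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*
- J. Ortega and W. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables.*
- H. Shugart and J. Altschuler (2025a). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
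- H. Shugart and J. Altschuler (2025b). Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.
- H. Shugart, S. Wang and J. Altschuler (2026). Negative momentum for convex-concave optimization. arXiv:2604.17145.
- Y. Wu, W. Zheng, Y. Cai and H. Luo (2026). Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.
- D. Young (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.*
- G. Zhang, X. Bao, L. Lessard and R. Grosse (2021). A unified analysis of first-order methods for smooth games via integral quadratic constraints. *JMLR.*
- G. Zhang and Y. Wang (2021). On the suboptimality of negative momentum for minimax optimization. *AISTATS.*

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $|u|\le4a$. For $|t|\le71N$ we have $c(t)=O(a)$. Define

$$p^{(0)}(t)=w(c(t)),\qquad e_k(t)=p^{(k)}(t+1)-c(t)-\frac1{p^{(k)}(t)},\qquad p^{(k+1)}=p^{(k)}-\tfrac12e_k.$$

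Let $\|e_k\|$ be the supremum over $|t|\le70N-5k$. Since $e_0(t)=w(c(t+1))-w(c(t))$, we have $\|e_0\|=O(|u|/N)$. Substitution gives

$$e_{k+1}(t)=\frac{e_k(t)-e_k(t+1)}2+\frac{e_k(t)}2\left(1-\frac1{p^{(k)}(t)\,p^{(k+1)}(t)}\right).$$

We prove $\|e_k\|\le2^{-k}\|e_0\|$ by induction. The bounds up to index $k$ imply that $p^{(k)}$ and $p^{(k+1)}$ are within $\|e_0\|$ of $p^{(0)}$, and hence within $1/10$ of $1$. The second term above is then at most $\|e_k\|/4$. On the next smaller disc, Cauchy's estimate with radius $4$ bounds the first term by $\|e_k\|/8$. This completes the induction.

Take $p=p^{(N)}$. Each step preserves joint analyticity in $(t,u)$ and reality for real arguments. The same construction with $-c$ gives $q$. ∎

### A.2 Proof of Lemma 2

By Lemma 1 and (5), at every time $t$ under consideration,

$$\log|p_t/q_t|=(1+O(a^2))\big(\epsilon-\sigma(t)\Re u\big)+O(1/N).$$

For $0\le t\le H$ we have $1\le\sigma(t)\le1.1$. Hence

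$$-\tfrac65x-O(1/N)\le\log|\zeta_t|\le\tfrac43\epsilon-\tfrac45x+O(1/N).$$

Summing at most $3N$ such terms gives (8), because $|p_t+q_t|=\Theta(1)$. The bound on $\Phi_0$ is immediate.

Summing over $t<0$ and using (3) gives

$$\log|\Lambda_1/\Lambda_2|\ge62\epsilon N+2N\Re u-O(a^2)N(\epsilon+\Re u)-O(1)\ge60\epsilon N+\tfrac65Nx-O(1).$$

By (8), $e^{-6Nx/5}=O(|\Phi_N|)$, and the claim follows. ∎

### A.3 Proof of Lemma 3

**Step 1: a telescoping kernel.** The ratio $\psi(t,u)=\Phi_{t+1}(u)/\Phi_t(u)$ is a rational expression in values of $p$ and $q$. It extends analytically to $|t|\le5N$, $|u|\le4a$, where it equals $w(c(t))^2+O(|u|/N)$. By Cauchy's estimate, $\partial_u\psi=-\sigma(t)+O(a)+O(1/N)$ for $|u|\le3a$.

Since $|\sigma(t)-1|\le1/6$ on this disc, we may write

$$\frac{\psi(t,u)}{\psi(t,v)}=1+(v-u)\,k(t,u,v),\qquad |k-1|\le\tfrac12,$$

with $k$ analytic on $|t|\le5N$, $|u|\le3a$, $|v|\le2a$. Starting from $e_0=k$, define

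$$y_j=\frac{e_j(t,u,v)-e_j(t,v,v)}{(v-u)\,k(t,u,v)},\qquad e_{j+1}(t)=y_j(t-1)-y_j(t).$$

Measure $e_j$ and $y_j$ by their suprema over $|t|\le5N-9j/a$ and the stated ranges of $u,v$. The maximum principle in $u$ gives $\|y_j\|\le4\|e_j\|/a$. Cauchy's estimate in $t$ then gives $\|e_{j+1}\|\le\frac a8\|y_j\|\le\frac12\|e_j\|$.

Let $J=\lfloor aN/9\rfloor$, so that $\|e_J\|=O(e^{-aN/20})$. Put

$$A(t,v)=\sum_{j<J}e_j(t,v,v),\qquad Y(t)=-\sum_{j<J}y_j(t-1),\qquad Z=1+(v-u)Y.$$

These functions are bounded and analytic for $|t|\le4N$. For real $t$, $A$ is symmetric in $v$. Summing the defining relations over $j$ gives

$$k+Y(t+1)-Y(t)+(v-u)\,k\,Y(t+1)=A+e_J.$$

The left side equals $\big[Z(t+1)\psi(t,u)/\psi(t,v)-Z(t)\big]/(v-u)$. With $U_t=Z(t,u,v)\,\Phi_t(u)/\Phi_t(v)$, we conclude that

$$\big(A(t,v)+O(e^{-aN/20})\big)\frac{\Phi_t(u)}{\Phi_t(v)}=\frac{U_{t+1}-U_t}{v-u}\qquad(0\le t<H).\tag{9}$$

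Note also that $U_t=1$ when $v=u$.

**Step 2: a window.** Let $n=m/18$ and

$$W(u)=\sqrt{n/\pi}\int_{-a/2}^{a/2}e^{n(u-1/N-iy)^2}\,dy.$$

This function is entire and symmetric, and the same integral over all of $\mathbb R$ equals $1$. The integrand has modulus $e^{nx^2-n(\Im u-y)^2}$. Gaussian tail bounds therefore give:

- $|W|\le e^{nx^2}$ everywhere;
- $|W|\le e^{-3na^2/16}=e^{-aN/8}$ on the horizontal edges of $\mathcal R$;
- $|W-1|\le e^{-na^2/8}=e^{-aN/12}$ on $\mathcal D$.

Let $\Gamma$ be the left edge of $\mathcal R$, oriented upward. Define

$$(\mathcal L\varphi)_t=\frac1{2\pi i}\int_\Gamma\frac{\varphi(v)W(v)A(t,v)}{\Phi_t(v)}\,dv.$$

This is real by symmetry, and it is linear and continuous in $\varphi$.

**Step 3: the coefficients.** Assume $|\varphi|\le\Psi$. On $\Gamma$ we have $x=0$, so (8) gives

$$|\varphi W/\Phi_t|=O(Q)\qquad(0\le t\le H).\tag{10}$$

This proves $|g_t|=O(Q\omega_t)$ for $t\ge N$, where $\omega_t=1$.

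For $t<N$, put $j=N-t$. Let $\Gamma_t$ be the contour with the same endpoints as $\Gamma$ that follows the horizontal edges of $\mathcal R$ and the vertical line $x=3j/m$. It lies in $\mathcal R$, since $3N/m=a/4$. We claim that

$$|\varphi W/\Phi_t|=O(Q\omega_t)\quad\text{on }\Gamma_t.\tag{11}$$

Consider an index $s$ in the maximum defining $\Psi$, and put $j'=N-s$.

If $s<t$, then $\frac65x\le4j/m$ on all of $\Gamma_t$. By (8),

$$\omega_s^2|\Phi_s/\Phi_t|\le Ce^{(-2j'^2+4j(j'-j))/m}\le Ce^{-2j^2/m}.$$

If $s\ge t$, then $\omega_s^2|\Phi_s/\Phi_t|\le CQ$ on all of $\Gamma_t$. On the vertical part we also have $\frac45x\ge2j/m$. Using $2(j'_+)^2\ge2jj'-j^2/2$, we get there

$$\omega_s^2|\Phi_s/\Phi_t|\le CQ\,e^{-(2(j'_+)^2+2j(j-j'))/m}\le CQ\,e^{-3j^2/(2m)}.$$

On the vertical part, $|W|\le e^{j^2/(2m)}$. On the horizontal parts, $|W|\le e^{-aN/8}\le e^{-aN/12}=\omega_0\le\omega_t$. In both cases (11) follows. Moving the contour from $\Gamma$ to $\Gamma_t$ gives $|g_t|=O(Q\omega_t)$.

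**Step 4: the approximation.** Let $u\in\mathcal D$. By (8), $|\Phi_t(u)|=O(Q)$. Sum (9) over $t$ and use (10) to obtain

$$\sum_{t<H}g_t\Phi_t(u)=\frac1{2\pi i}\int_\Gamma\varphi(v)W(v)\frac{U_H-U_0}{v-u}\,dv+O(NQ^2e^{-aN/20}).$$

Since $|v-u|\ge1/N$ on $\Gamma$, (10) bounds the $U_H$ term by $O(NQ|\Phi_H(u)|)$.

For the $-U_0$ term, move the contour to $\Gamma_0$, which consists of the other three edges of $\mathcal R$. The pole at $v=u$ contributes $\varphi(u)W(u)$. By (11), the integral over $\Gamma_0$ is $O(Q\omega_0)$. Also, $\varphi(u)W(u)=\varphi(u)+O(Qe^{-aN/12})$.

Finally, (8) and $h_0\le a/80$ give $e^{-aN/20}=O(|\Phi_H(u)|)$. So every error term is $O(NQ^2|\Phi_H(u)|)$. ∎

### A.4 Proof of Proposition 1

Let $\mathcal B=\{g\in\mathbb R^H:|g_t|\le Q^{-4}\omega_t\}$. In Steps 1 to 3, the estimates are uniform over $g\in\mathcal B$ and $u\in\mathcal R$.

**Step 1: the corrected part of the period.** For $0\le t\le H$, set

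$$\mathbf B^{(t)}=\mathbf B_{H-1}\cdots\mathbf B_t,\qquad \Omega_t=\prod_{s=t}^{H-1}(-q_s).$$

Then $\mathbf B^{(t)}/\Omega_t$ is a product of factors $(\mathbf I-\gamma_s\mathbf E)\operatorname{diag}(-\zeta_s,1)$. By (8), any product of consecutive matrices $\operatorname{diag}(-\zeta_s,1)$ has norm $O(Q)$. Also $\sum_s|\gamma_s|=O(NQ^{-4})$. Expanding in the $\gamma_s$ changes the uncorrected product by at most $CQ(e^{CNQ^{-3}}-1)=O(1/Q)$. Thus

$$\mathbf B^{(t)}/\Omega_t=\operatorname{diag}\Big(\prod_{s=t}^{H-1}(-\zeta_s),\,1\Big)+O(1/Q).\tag{12}$$

Hence $R_t=B^{(t)}_{21}/B^{(t)}_{22}$ is analytic and $O(1/Q)$, and $R_H=0$. The identity $\mathbf B^{(t)}=\mathbf B^{(t+1)}\mathbf B_t$ gives

$$R_t=-\zeta_t(R_{t+1}+\gamma_tD_t),\qquad D_t=\frac{(1-R_{t+1})^2}{1+\gamma_t(1-R_{t+1})}=1+O(|R_{t+1}|+|g_t|).$$

Unrolling this recursion yields

$$R_0=u\sum_tg_t\Phi_tD_t,\qquad |\Phi_tR_{t+1}|\le C\sum_{s>t}|g_s\Phi_s|.$$

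Since $\omega_t$ is nondecreasing, it follows that

$$\Big|\frac{R_0}u-\sum_tg_t\Phi_t\Big|\le C\sum_{t\le s}|g_t||g_s||\Phi_s|\le CN^2Q^{-8}\Psi.\tag{13}$$

From now on we write $\mathbf B=\mathbf B^{(0)}$ and $\Omega=\Omega_0$.

**Step 2: two targets.** Let $\boldsymbol\Pi=\mathbf V_{-62N}^{-1}\mathbf V_H$, which describes the jump of the sawtooth. It is bounded. Since $w'=\frac12+O(a)$ on the relevant arguments and $\sigma(H)-\sigma(-62N)>2$, Lemma 1 gives

$$|\Pi_{12}|=\left|\frac{q_{-62N}-q_H}{p_{-62N}+q_{-62N}}\right|\ge\frac{|u|}4\ge\frac1{4N}.$$

By (12), $(\boldsymbol\Pi\mathbf B)_{12}=\Omega(\Pi_{12}+O(1/Q))$, where $\Omega$ is the product defined above. Likewise $|(\boldsymbol\Pi\mathbf B)_{22}|\le C|\Omega|$.

Next, let $(\alpha,\alpha')^\top=\mathbf V_{-62N}^{-1}(1,\sqrt b)^\top$. Then $\alpha=1+O(a)$ and $\alpha'=O(1)$.

For the two claims of the proposition we use, respectively,

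$$\tau=\frac{(\boldsymbol\Pi\mathbf B)_{22}}{(\boldsymbol\Pi\mathbf B)_{12}}\qquad\text{and}\qquad\tau=\frac{\alpha'}\alpha.$$

In both cases $\tau$ is $O(N)$, analytic and symmetric in $u$, and jointly continuous in $(g,u)$. Put $y=\tau\Lambda_2/\Lambda_1$.

**Step 3: a fixed point.** Define

$$\varphi_g=\sum_tg_t\Phi_t-\frac{R_0+y}u.$$

We have $|u|\ge1/N$ and $|\Phi_N|\le\Psi$. So Lemma 2 and (13) give

$$|\varphi_g|\le CN^2Q^{-8}\Psi\le Q^{-7}\Psi.$$

By Lemma 3, $|(\mathcal L\varphi_g)_t|\le CQ^{-6}\omega_t$. Thus $g\mapsto\mathcal L\varphi_g$ maps $\mathcal B$ continuously into itself, and Brouwer's theorem provides a fixed point $g$. For this $g$, the approximation bound of Lemma 3 gives

$$|R_0+y|=|u|\,\Big|\sum_tg_t\Phi_t-\varphi_g\Big|\le CNQ^{-5}|\Phi_H|\le|\Phi_H|\qquad\text{on }\mathcal D.\tag{14}$$

**Step 4: the cancellation.** Let $u\in\mathcal D$. The definition of $R_0$ gives the identity

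$$\mathbf B\binom1y=\frac{\det\mathbf B}{B_{22}}\binom10+(R_0+y)\binom{B_{12}}{B_{22}}.$$

We have $\det(\mathbf I-\gamma_t\mathbf E)=1$, so $|\det\mathbf B|=|\Omega|\prod_{t=0}^{H-1}|p_t|$. Also $|\Omega\Phi_H|\le C\prod_{t=0}^{H-1}|p_t|$. By (12) and (14), both terms in the identity have norm at most $C\prod_{t=0}^{H-1}|p_t|$. Multiplying by $\Lambda_1$ and using Lemma 1, we obtain

$$\big\|\Lambda_1\mathbf B(1,y)^\top\big\|\le C\prod_{t=-62N}^{H-1}|p_t|\le C'P(u).\tag{15}$$

Let $\widetilde{\mathbf M}=\mathbf V_H\mathbf B\boldsymbol\Lambda\mathbf V_{-62N}^{-1}$. The two choices of $\tau$ give, respectively,

$$\operatorname{tr}\widetilde{\mathbf M}=(1,0)\,\boldsymbol\Pi\,\Lambda_1\mathbf B\binom1y,\qquad \widetilde{\mathbf M}\binom1{\sqrt b}=\alpha\mathbf V_H\,\Lambda_1\mathbf B\binom1y.$$

By (15), each is $O(P(u))$ at its own fixed point.

It remains to restore the errors in (7). On $\mathcal D$ we have $\|\mathbf B_t\|\le1+C(\epsilon_0+h_0)$. Replacing the $T=65N$ factors one at a time gives

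$$\|\mathbf M_g-\widetilde{\mathbf M}\|\le CT\,2^{-N}e^{C(\epsilon_0+h_0+2^{-N})T}\le\tfrac12,$$

provided that $\epsilon_0,h_0$ are small and $N_0$ is large. Both claims follow. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Since $|\det\mathbf J_t|=|\beta|$, we have $\hat\rho\ge\sqrt{|\beta|}\ge\beta^2$. Let $\theta=\mu/\sqrt{1-\mu^2}$. We will show that also

$$1-\hat\rho\le4\theta^2\,\frac{1-\beta}{1+\beta}.\tag{16}$$

Since $\theta^2\le4/(3\kappa^2)$, the two bounds together give

$$1-\hat\rho\le(1-\beta^2)\min\Big\{1,\frac{16}{3(1+\beta)^2\kappa^2}\Big\}\le7r.$$

If $1+\beta<2\theta$, then (16) follows from $1-\hat\rho\le1-\beta^2$. Otherwise put

$$\xi=2\theta^2\,\frac{1-\beta}{1+\beta}\le\frac{1-\beta^2}2,\qquad \varrho=1-\xi.$$

Take $\lambda=\mu+i\sqrt{1-\mu^2}$ and $\chi=1+i\theta$, so that $\chi\lambda$ is purely imaginary. Consider the scalar recurrence

$$z_{t+1}=(1+\beta-\eta_t\lambda)z_t-\beta z_{t-1},\qquad z_{-1}=z_0=1,$$

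and let $s_t=\bar z_{t-1}z_t$. Multiply the recurrence by $\chi\bar z_t$ and take real parts. The step size drops out, leaving

$$\Re(\chi s_{t+1})=(1+\beta)|z_t|^2-\beta\,\Re(\bar\chi s_t).$$

Define $E_t=\Re(\chi s_t)-\frac{1+\beta}2|z_{t-1}|^2$. Then

$$\begin{aligned}E_{t+1}-\varrho E_t&=\frac{1+\beta}2\big(|z_t|^2+\varrho|z_{t-1}|^2\big)-\Re\big((\beta\bar\chi+\varrho\chi)s_t\big)\\&\ge\big((1+\beta)\sqrt\varrho-|\beta\bar\chi+\varrho\chi|\big)|s_t|.\end{aligned}$$

The last expression is nonnegative. Indeed, $|\beta\bar\chi+\varrho\chi|^2=(\varrho+\beta)^2+\theta^2(\varrho-\beta)^2$, while

$$(1+\beta)^2\varrho-(\varrho+\beta)^2=\xi(1-\beta^2-\xi)\ge\theta^2(1-\beta)^2\ge\theta^2(\varrho-\beta)^2.$$

Therefore $|\chi|\,|z_{t-1}z_t|\ge E_t\ge\varrho^t(1-\beta)/2$. This gives $\hat\rho\ge\sqrt\varrho\ge1-\xi$, which implies (16). ∎

### B.2 Proof of Lemma 5

Set

$$\eta=\frac{(1+\beta)(1-\beta)^2\mu}{40},\qquad s=\frac{(1-\beta)^2\mu^2}{40},\qquad \xi=\frac{(1-\beta^2)\mu^2}{160},\qquad \varrho=1-\xi.$$

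Suppose that $Re^{i\phi}$ is an eigenvalue of $\mathbf J_0(\lambda)$ with $\lambda\in\hat K$ and $R\ge\varrho$. The characteristic equation reads

$$1+\beta-\eta\lambda=(R+\beta/R)\cos\phi+i(R-\beta/R)\sin\phi.$$

Since $\varrho^2>|\beta|$, both $R\pm\beta/R$ are increasing for $R\ge\varrho$. Hence

$$R+\frac\beta R\ge1+\beta-2(1-\beta)\xi=(1+\beta)\Big(1-\frac s2\Big),\qquad R-\frac\beta R\ge1-\beta-2\xi\ge\frac{1-\beta}2.$$

Also $0\le1+\beta-\eta\Re\lambda\le(1+\beta)(1-s)$ and $|\Im\lambda|\le1$. It follows that

$$1=\cos^2\phi+\sin^2\phi\le\Big(\frac{1-s}{1-s/2}\Big)^2+\frac{4\eta^2}{(1-\beta)^2}\le1-\frac s2+\frac{2s}5<1.$$

This contradiction shows that $\hat\rho\le1-\xi$. ∎
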